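# Calibrated pairs as clean samples: sharp thresholds for high-dimensional error-in-variables regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibration methods for error-in-variables regression build an artificial data pair from corrupted data and pass it to a procedure designed for clean data. We ask when such a pair can actually be a clean sample, up to a vanishing total variation error. For Gaussian covariates and additive errors, we answer this when the dimension $p$ is proportional to the sample size $n$. Positive definiteness of the unbiased surrogate is not sufficient: an observable trace statistic must also be smaller than one. If at most a fraction $\rho$ of the variance in any direction is measurement error, there are two sharp thresholds for $p/n$,
$$\gamma_1=\tfrac14\Big(4+5\rho-3\sqrt{\rho(\rho+8)}\Big)\ <\ \gamma_2=(1-\sqrt\rho)^2 .$$
Below $\gamma_1$, an explicit rejection sampler produces any $o(n^{1/3})$ clean observations. Between the thresholds, the optimal error for a single observation stays away from both zero and one. Above $\gamma_2$, it tends to one. The lower bounds cover all randomized procedures.

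## 1. Introduction

The covariates of a high-dimensional regression are often measured with error. A standard model is
$$y=X\beta^*+\varepsilon,\qquad Z=X+A, \tag{1.1}$$
where only $(Z,y)$ is observed. We assume that the rows of the $n\times p$ matrices $X$ and $A$ are i.i.d. $N(0,\Sigma_x)$ and $N(0,\Sigma_A)$, that $\varepsilon\sim N(0,\sigma^2I)$, and that $X,A,\varepsilon$ are independent. Only $\Sigma_A$ is known.

Loh and Wainwright (2012) based their estimator on the unbiased surrogates
$$\widehat\Sigma=\tfrac1nZ^TZ-\Sigma_A,\qquad \widehat\xi=\tfrac1nZ^Ty .$$
Since $\widehat\Sigma$ may be indefinite, Datta and Zou (2017) replaced it by a nearest positive semidefinite (PSD) matrix in the maximum norm. Tao, Pan and Bi (2018) used a cheaper Frobenius projection $\widetilde\Sigma$. They then formed a *calibrated pair* $(\widetilde Z,\widetilde y)$ with $\widetilde Z^T\widetilde Z=n\widetilde\Sigma$ and $\widetilde Z^T\widetilde y=n\widehat\xi$, and applied a clean-data estimator to it.

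This pair plays the role of clean data but does not have its distribution, so each estimator needs a new analysis. Can a calibration be chosen so that its output has the law of $m$ clean observations from (1.1)? If so, every clean-data guarantee at sample size $m$ would transfer at once. Learning the clean distribution first does not settle the question, because learning it in total variation takes $n\gg p^2$ observations.

We show that the answer is governed by a statistic $\vartheta$, defined in (2.4), which compares the uncorrected sample covariance with the surrogate. Suppose the surrogate is well conditioned. If $\vartheta$ stays below one, then sampling from it with one accept–reject step gives clean observations. If $\vartheta$ stays above one, no procedure gives even one, however small a fixed spectral neighbourhood is known to contain the parameter. In the worst case, this transition comes strictly before the surrogate becomes indefinite.

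Several earlier works have related aims. Moment reconstruction (Freedman et al., 2004) builds substitute covariates with the correct first two moments, and Daras et al. (2023) train generative models on corrupted data. The closest work we know is Axelrod et al. (2024), who show that $n$ *clean* Gaussian observations with unknown covariance can be amplified to $n+\Theta(n/p)$. Lou, Bresler and Pananjady (2025) construct total variation reductions from a scalar Gaussian location model. Bresler and Harbuzova (2025) reduce the sparse spiked covariance model to the spiked Wigner model in regimes with $n\gg p$. None of these results gives a total variation guarantee for removing measurement error when $p\asymp n$. We obtain one, together with the exact critical ratio.

Section 2 defines the tilted calibrated pair, and Section 3 gives an algorithm for it. Section 4 contains the error bound, the lower bounds and the thresholds, which Section 5 evaluates numerically. All proofs are in Appendix A.

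We write $\mathbb S^d$ for the symmetric $d\times d$ matrices with the trace inner product, and $\Pi_+$ for the Frobenius projection onto the PSD cone. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. We denote by $\varphi_\Gamma$ the law, or the density, of a $d\times m$ matrix with i.i.d. $N(0,\Gamma)$ columns. Total variation distance and Kullback–Leibler divergence are $\mathrm{TV}$ and $\mathrm{KL}$. The abbreviation w.h.p. means with probability tending to one.

## 2. Tilted calibrated pair

We treat the response as one more variable, observed without error. Put $d=p+1$ and $B=\mathrm{Diag}(\Sigma_A,0)$. Let $\Gamma\succ0$ be the covariance of a row of $(X,y)$, which is equivalent to the parameter $(\Sigma_x,\beta^*,\sigma^2)$. The rows of $D=(Z,y)$ are i.i.d. $N(0,\Gamma+B)$. Define
$$S=\tfrac1nD^TD,\qquad \widehat\Gamma=S-B=\begin{pmatrix}\widehat\Sigma&\widehat\xi\\ \widehat\xi^{\,T}&\|y\|^2/n\end{pmatrix}. \tag{2.1}$$
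Until Section 4.3, $B$ may be any known PSD matrix.

A *calibration* is a Markov kernel that maps $D$ to a $d\times m$ matrix $W$. In (1.1), $W^T$ is read as a pair $(\widetilde Z,\widetilde y)$ with $m$ rows. The best error over a parameter set $\mathcal P$ is the deficiency of Le Cam (1964),
$$\delta_{n,m}(\mathcal P)=\inf_{\text{calibrations}}\ \sup_{\Gamma\in\mathcal P}\mathrm{TV}\big(\mathcal L_\Gamma(W),\varphi_\Gamma\big). \tag{2.2}$$
It is nondecreasing in $m$.

To motivate our construction, we follow the SIMEX idea of Cook and Stefanski (1994): add noise, then extrapolate backwards. Let $z^T$ be the first row of $D$ and let $g\sim N(0,I)$ be independent. For $t\ge0$, put
$$x_t=z+\sqrt t\,B^{1/2}g\sim N\big(0,\Gamma+(1+t)B\big).$$
Suppose $d<n$. Given $S$, we have $z=\sqrt n\,S^{1/2}u$, where $u$ consists of $d$ coordinates of a uniform unit vector in $\mathbb R^n$. The second and fourth moments of $u$ give, for any symmetric $Q=Q(S)$,
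$$\begin{aligned}
\mathbb E[x_t^TQx_t\mid S]&=\operatorname{tr}[Q(S+tB)],\\
\operatorname{Var}(x_t^TQx_t\mid S)&=2\operatorname{tr}\big[(Q(S+tB))^2\big]-\tfrac{2}{n+2}\big\{(\operatorname{tr}QS)^2+2\operatorname{tr}[(QS)^2]\big\}.
\end{aligned}\tag{2.3}$$

A clean observation corresponds formally to $t=-1$. The first line then suggests drawing from $N(0,\widehat\Gamma)$. The second suggests that quadratic forms of such a draw have too much variance, by about $2(\operatorname{tr}QS)^2/n$. When $\widehat\Gamma\succ0$, define
$$K=\widehat\Gamma^{-1}S,\qquad \vartheta=\tfrac1n\operatorname{tr}(K^2),\qquad Q_*=\widehat\Gamma^{-1}S\,\widehat\Gamma^{-1}. \tag{2.4}$$
For $Q=Q_*$, the leading term of the extrapolated variance is $2n\vartheta(1-\vartheta)$. This is negative when $\vartheta>1$.

When $\vartheta<1$, we remove the excess variance by tilting. The *tilted calibrated pair* is a draw from the density
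$$k(W\mid S)=\frac{\varphi_{\widehat\Gamma}(W)}{J(S)}\exp\Big(-\frac\omega4\|L\|_F^2\Big), \tag{2.5}$$
where $J(S)$ is the normalizing constant and
$$L=W^TQ_*W-\operatorname{tr}(K)I_m,\qquad \omega=\frac1{n(1-\vartheta)}.$$
The *untilted pair* is a draw from $\varphi_{\Pi_+(\widehat\Gamma)}$. It is the parametric bootstrap from the Frobenius calibration, and it corresponds to $\omega=0$ when $\widehat\Gamma\succ0$.

## 3. Rejection sampling for computing the tilted pair

**Algorithm 1.**

1. Compute $S$ and $\widehat\Gamma$. If $\widehat\Gamma\not\succ0$ or $\vartheta\ge1$, return the untilted pair.
2. Draw $W\sim\varphi_{\widehat\Gamma}$.
3. Return $W$ with probability $\exp(-\omega\|L\|_F^2/4)$. Otherwise go to Step 2.

**Remark 1.** **(a)** Under $\varphi_{\widehat\Gamma}$ we have $\mathbb E\|L\|_F^2=m(m+1)n\vartheta$. By Jensen's inequality, the acceptance probability satisfies
$$J(S)\ge\exp\Big(-\frac{m(m+1)\vartheta}{4(1-\vartheta)}\Big). \tag{3.1}$$
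For fixed $m$ and $\vartheta$ bounded away from one, the cost is a few matrix factorizations and a bounded expected number of proposals. We make no efficiency claim for growing $m$.

**(b)** The tilt is needed even without measurement error. Take $B=0$, $\Gamma=I$, $m=1$ and $d/n\to\gamma\in(0,1)$. For the untilted pair, $\|W\|^2$ is distributed as $\chi^2_d\chi^2_n/n$ with independent factors. It is asymptotically normal with variance $2d(1+\gamma)$, whereas a clean observation gives $2d$.

**(c)** The density (2.5) has no tuning parameter. It is equivariant under invertible linear changes of the $d$ variables, and $\vartheta$ is invariant.

## 4. Theoretical guarantees for calibrated pairs

### 4.1. Error bound

Let $\mathcal G_\epsilon$ be the observable event $\{\widehat\Gamma\succeq\epsilon S\succ0,\ \vartheta\le1-\epsilon\}$.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is a constant $C$ such that the following hold for all $n,d,m$, all $\Gamma\succ0$ and all $B\succeq0$.*

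*(a) The output of Algorithm 1 satisfies*
$$\mathrm{TV}\big(\mathcal L_\Gamma(W),\varphi_\Gamma\big)\le C\sqrt{m^3/n}+4\,\mathbb P_\Gamma(\mathcal G_\epsilon^c).$$

*(b) Suppose $n\ge\max(C,m^3)$, $d\le(1-\epsilon)n$ and $\mathbb P_\Gamma(\widehat\Gamma\succeq\epsilon S)\ge3/4$. Then the untilted pair satisfies*
$$\mathrm{TV}\big(\mathcal L_\Gamma(W),\varphi_\Gamma\big)\le1-e^{-Cm^2}.$$

The theorem assumes no sparsity of $\beta^*$ and no structure of $\Sigma_x$. It concerns the unconditional law of $W$, which is the law that determines the risk, level or coverage of a procedure applied afterwards.

### 4.2. Lower bounds

The next result shows that $\vartheta=1$ is a barrier for every calibration, and that the barrier is local.

**Theorem 2.** *Fix $\epsilon,r,\rho\in(0,1)$ and let $d/n\to\gamma\in(0,1)$. Let $\Gamma_0\succ0$ and $B\succeq0$ depend on $n$ and satisfy $B\preceq\rho(\Gamma_0+B)$. Put*
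$$\mathcal N=\{\Gamma:(1-r)\Gamma_0\preceq\Gamma\preceq(1+r)\Gamma_0\}.$$

*(a) If, under $\Gamma_0$, w.h.p. $\widehat\Gamma\succeq\epsilon S$ and $\vartheta\ge1+\epsilon$, then $\liminf\delta_{n,1}(\mathcal N)>0$.*

*(b) If, under $\Gamma_0$, w.h.p. $\widehat\Gamma+\epsilon S$ has at least $\epsilon n$ negative eigenvalues, then $\delta_{n,1}(\mathcal N)\to1$.*

The proof of (a) puts a prior on $\Gamma$ and constructs a quadratic form that depends on $\Gamma$. For a clean observation, this form has a certain variance. For any imitation computed from the data, posterior uncertainty about $\Gamma$ alone forces a larger variance.

### 4.3. Sharp thresholds

Return to (1.1) with $\Sigma_A\succ0$. For $\rho\in(0,1)$, let
$$\mathcal P(\rho)=\{\Gamma\succ0:\ B\preceq\rho(\Gamma+B)\}.$$
In this class, no linear combination of the observed variables owes more than a fraction $\rho$ of its variance to measurement error. Define
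$$\gamma_1(\rho)=\frac{4+5\rho-3\sqrt{\rho(\rho+8)}}4,\qquad\gamma_2(\rho)=(1-\sqrt\rho)^2. \tag{4.1}$$

**Theorem 3.** *We have $0<\gamma_1(\rho)<\gamma_2(\rho)$. Let $p/n\to\gamma\in[0,\infty]$ and write $\delta_{n,m}=\delta_{n,m}(\mathcal P(\rho))$.*

*(a) If $\gamma<\gamma_1(\rho)$ and $m^3=o(n)$, then $\delta_{n,m}\to0$, and Algorithm 1 achieves this.*

*(b) If $\gamma_1(\rho)<\gamma<\gamma_2(\rho)$ and $m\ge1$ is fixed, then*
$$0<\liminf\delta_{n,m}\le\limsup\delta_{n,m}<1.$$

*(c) If $\gamma>\gamma_2(\rho)$, then $\delta_{n,m}\to1$ for every sequence $m\ge1$.*

*The lower bounds hold even when $\beta^*=0$ and $\sigma=1$ are known.*

**Remark 2.** **(a)** When $\Sigma_A=\rho(\Sigma_x+\Sigma_A)$, the matrix $\widehat\Sigma$ acquires negative eigenvalues at the ratio $\gamma_2(\rho)$. Thus, beyond the ratio at which a PSD projection becomes necessary, every calibration is asymptotically distinguishable from clean data at some parameter in the class. This does not preclude estimating a sparse $\beta^*$. It rules out deriving such guarantees from a reduction to the clean experiment.

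**(b)** We do not treat the two critical ratios, non-Gaussian data or multiplicative errors. We also do not determine the largest attainable $m$ below $\gamma_1$. The result locates the boundary of possibility and does not provide a sample-efficient estimator of $\beta^*$.

## 5. Numerical values of the thresholds

For $\Sigma_x=I$ and $\Sigma_A=\tau^2I$, the noise fraction of the covariates is $\rho=\tau^2/(1+\tau^2)$. Table 1 evaluates (4.1) at the additive noise levels used by Tao, Pan and Bi (2018). No simulation is involved. Their experiments all have $p>n$, which is beyond both thresholds.

**Table 1.** Critical values of $p/n$.

| $\tau$ | $\rho$ | $\gamma_1$ | $\gamma_2$ |
|---|---|---|---|
| 0.50 | 0.20 | 0.290 | 0.306 |
| 0.75 | 0.36 | 0.149 | 0.160 |
| 1.00 | 0.50 | 0.079 | 0.086 |

The relative gap persists under heavy noise. As $\rho\to1$, we have $\gamma_1\sim\frac29(1-\rho)^2$ and $\gamma_2\sim\frac14(1-\rho)^2$.

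## Appendix A

We use the following published facts.

- **(F1)** For $d\le n$, the singular values of an $n\times d$ standard Gaussian matrix lie in $[\sqrt n-\sqrt d-t,\sqrt n+\sqrt d+t]$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** A smooth positive density $f$ satisfies $\mathrm{KL}(f\|\varphi_\Gamma)\le\frac12\int\|\Gamma^{1/2}\nabla\log(f/\varphi_\Gamma)\|_F^2\,f$ (Gross, 1975).
- **(F3)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Section 2.4).
- **(F4)** A polynomial $\xi$ of degree $j$ in Gaussian variables satisfies $\mathbb E\xi^4\le9^j(\mathbb E\xi^2)^2$ (Janson, 1997, Chapter 5).

We also use Wick's formula, the Gaussian Poincaré inequality, Bernstein's inequality and the Marchenko–Pastur law.

### A.1. The proof of Theorem 1

We treat both parts together, with $\omega\equiv0$ in part (b). The constants $c,C>0$ depend only on $\epsilon$ and may change from line to line.

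Part (a) is trivial unless $n$ is large, $m^3\le n$ and $\mathbb P(\mathcal G_\epsilon)\ge3/4$, so we assume these. The eigenvalues of $K$ are at least one. Hence $\vartheta\ge d/n$, and $d\le(1-\epsilon)n$ in both parts.

The proof uses the kernels only where they are given by (2.5). By equivariance, we may therefore assume $\Gamma+B=I$. For a unit vector $v$, the events $\{v^TSv\le1\}$ and $\{B\preceq(1-\epsilon)S\}$ have probabilities at least $1/2$ and $3/4$. They intersect, so $v^TBv\le1-\epsilon$. Thus $\Gamma\succeq\epsilon I$.

Let $\mathcal K_0$ be the set of $S$ such that $\frac{\epsilon^2}{16}I\preceq S\preceq9I$, $\widehat\Gamma\succeq\epsilon S$ and, in part (a), $\vartheta\le1-\epsilon$. Let $\mathcal K$ be its closed $c_0$-neighbourhood in Frobenius norm. For small $c_0=c_0(\epsilon)$, every $S\in\mathcal K$ satisfies
$$cI\preceq\widehat\Gamma\preceq S\preceq CI,\qquad0\le\omega\le C/n. \tag{A.1}$$

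Fix $S\in\mathcal K$, and let $\mathbb E_k$ denote expectation under (2.5). Write
$$G=\widehat\Gamma^{-1/2}W,\qquad M=\widehat\Gamma^{-1/2}S\,\widehat\Gamma^{-1/2},\qquad L_j=G^TM^jG-\operatorname{tr}(M^j)I_m,$$
so that $L_1=L$. Also write
$$T=\omega L,\qquad\eta=\sqrt{m/n}+(\|L_1\|+\|L_2\|)/n .$$
We need two lemmas.

**Lemma 1.** *For every $q\ge1$, $\mathbb E_k\eta^q\le C_q(m/n)^{q/2}$. Moreover, $\|\nabla\log J(S)\|\le Cm$.*

*Proof.* By (3.1), the law of $G$ has density at most $e^{Cm^2}$ relative to the standard Gaussian law. Given the columns $g_2,\dots,g_m$, the relative density of $g_1$ is proportional to
$$\exp\Big(-\frac\omega4(g_1^TMg_1-\operatorname{tr}M)^2-\frac\omega2\sum_{i\ge2}(g_1^TMg_i)^2\Big).$$
By Jensen's inequality, its normalizing constant is at least $e^{-Cm}$ when $\sum_{i\ge2}\|g_i\|^2\le2nm$. This condition fails with probability at most $e^{Cm^2-cnm}\le Ce^{-cn}$.

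Now apply Bernstein's inequality to $(L_j)_{11}$. For $t\le n$ use the conditional density bound. For $t>n$ use the global bound and $m^2\le n^{2/3}$. This gives
$$\mathbb P_k\big(|(L_j)_{11}|\ge t\big)\le C\exp\big(Cm-c\min(t^2/n,t)\big),\qquad j=1,2.$$
The law of $G$ is invariant under right multiplication by orthogonal matrices. So the same bound holds for $v^TL_jv$ with any unit $v\in\mathbb R^m$. A union bound over a $\frac14$-net of size $9^m$, followed by integration in $t$, proves the first claim.

The second claim is trivial in part (b). In part (a), $J(S)=\mathcal J(M)$ depends only on the spectrum of $M$, with $\omega=(n-\operatorname{tr}M^2)^{-1}$. Differentiation gives
$$\nabla\log\mathcal J(M)=-\tfrac12\mathbb E_k\big[GTG^T-\operatorname{tr}(T)I+\|T\|_F^2M\big].$$
For a unit $v\in\mathbb R^d$, the global density bound yields $\mathbb E_k\|G^Tv\|^4\le Cm^4$. Hence
$$|\mathbb E_k\,v^TGTG^Tv|\le Cm^2\sqrt{m/n}\le Cm.$$
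The other two terms also have norm at most $Cm$.

Finally, $M$ has the same spectrum as $M'=I+B^{1/2}\widehat\Gamma^{-1}B^{1/2}$. Therefore
$$\nabla\log J(S)=-\widehat\Gamma^{-1}B^{1/2}\,\nabla\log\mathcal J(M')\,B^{1/2}\widehat\Gamma^{-1},$$
and (A.1) completes the proof. ∎

Put $U=\widehat\Gamma^{-1}W$ and $V=KU$. From (2.5) and the identity $\widehat\Gamma V=SU$,
$$\Psi:=-\nabla_W\log k=U+VT,\qquad F:=W+B\Psi=S\,[U+(V-U)T]. \tag{A.2}$$
For a matrix-valued function $F$ of $S$, let $\operatorname{div}F=\sum_\alpha E_\alpha\,\partial_{E_\alpha}F$, where $(E_\alpha)$ is an orthonormal basis of $\mathbb S^d$. With $W$ held fixed, define
$$\mathcal R=\frac{n-d-1}nS^{-1}F+\frac2n\operatorname{div}F+\frac2n(\nabla_S\log k)F-\Psi. \tag{A.3}$$

**Lemma 2.** *For $S\in\mathcal K$,*
$$\big\|\mathcal R-U[L/n-(1-\vartheta)T]\big\|\le C\sqrt n\,\eta^2(1+\eta)^C .$$

*Proof.* Write $\approx$ for equality up to an error of this size. We use
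$$\|U\|^2+\|V\|^2\le Cn(1+\eta),\qquad\|T\|\le C\eta,\qquad m/n\le\eta^2 .$$
By (A.1), the gradients of $\operatorname{tr}K$ and $\operatorname{tr}K^2$ have bounded spectral norm. Put $t_j=\operatorname{tr}(K^j)/n$ and $Y=U+(V-U)T$. The first term of (A.3) satisfies
$$\tfrac{n-d-1}nS^{-1}F\approx(1-t_0)Y. \tag{A.4}$$

For $E\in\mathbb S^d$, direct differentiation gives
$$\begin{aligned}
\partial_EF&=(I-K^T)EY+K^T(I-K^T)EUT+S(V-U)\,\partial_ET,\\
\partial_ET&=\omega\,\partial_EL+\omega\,(\partial_E\operatorname{tr}K^2)\,T,\\
\partial_EL&=U^TEU-U^TEV-V^TEU-(\partial_E\operatorname{tr}K)I_m.
\end{aligned}$$
Since $2\sum_\alpha E_\alpha PE_\alpha=\operatorname{tr}(P)I+P^T$, a term $PEP'$ in $\partial_EF$ contributes $(\operatorname{tr}(P)P'+P^TP')/n$ to $\frac2n\operatorname{div}F$. A term $\operatorname{tr}(PE)P'$ with symmetric $P$ contributes $2PP'/n$.

In $S(V-U)\partial_ET$, the terms of the first kind have $\operatorname{rank}P\le m$, $\|P\|\le C(1+\eta)$ and $P'\in\{U,V\}$. Those of the second kind have $\|P\|\le C$ and $\|P'\|\le C(1+\eta)^C$. All their contributions are $\approx0$. Hence
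$$\tfrac2n\operatorname{div}F\approx(t_0-t_1)Y+(t_1-t_2)UT. \tag{A.5}$$

The same derivatives give
$$2\nabla_S\log k=UU^T-UTU^T+UTV^T+VTU^T+\Delta,$$
where
$$\Delta=-m\widehat\Gamma^{-1}+\operatorname{tr}(T)\nabla\operatorname{tr}K-\tfrac12\|T\|_F^2\nabla\operatorname{tr}K^2-2\nabla\log J.$$
By Lemma 1, $\|\Delta\|\le Cm(1+\eta)^2$, so $\Delta F/n\approx0$. Since $U^TSU=nt_1I+L_1$ and $U^TSV=nt_2I+L_2$,
$$\tfrac1nU^TF=t_1I+L/n+(t_2-t_1)T+O(\eta^2),\qquad\tfrac1nV^TF=t_2I+O\big(\eta(1+\eta)\big).$$
It follows that
$$\tfrac2n(\nabla_S\log k)F\approx t_1Y+UL/n+(2t_2-t_1)UT. \tag{A.6}$$
Adding (A.4)–(A.6) gives $\mathcal R\approx Y-\Psi+UL/n+t_2UT$. Now use $Y-\Psi=-UT$ and $t_2=\vartheta$. ∎

**The proof of Theorem 1.** Define
$$\chi(S)=\big(1-\operatorname{dist}_F(S,\mathcal K_0)/c_0\big)_+,\qquad a=\mathbb E\chi^2,\qquad f(W)=a^{-1}\mathbb E[\chi^2k(W\mid S)].$$
Then $f$ is a smooth positive density, and the law of the output dominates the measure $af$. By (F1), $a\ge1/2$. In part (a) we also have $1-a\le\mathbb P(\mathcal G_\epsilon^c)+2e^{-cn}$.

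Since $\Gamma=I-B$, formula (A.2) gives
$$f\,\Gamma\,\nabla\log(f/\varphi_\Gamma)=Wf+\Gamma\nabla f=a^{-1}\mathbb E[\chi^2k\,(F-\Psi)]. \tag{A.7}$$
The density of $S$ is proportional to $(\det S)^{(n-d-1)/2}e^{-n\operatorname{tr}S/2}$. For a Lipschitz matrix function $\Phi$ supported in $\mathcal K$, integration by parts yields the Stein–Haff identity (Haff, 1979),
$$\mathbb E\Phi=\mathbb E\big[\tfrac{n-d-1}nS^{-1}\Phi+\tfrac2n\operatorname{div}\Phi\big].$$
Take $\Phi=\chi^2kF$. The right side of (A.7) becomes
$$a^{-1}\mathbb E\big[\chi k\,\{\chi\mathcal R+\tfrac4n(\nabla\chi)F\}\big].$$
By (F2), the bound $\Gamma\succeq\epsilon I$ and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(f\|\varphi_\Gamma)\le\frac1{2\epsilon a}\,\mathbb E\,\mathbb E_k\big\|\chi\mathcal R+\tfrac4n(\nabla\chi)F\big\|_F^2\le C\sup_{S\in\mathcal K}\mathbb E_k\|\mathcal R\|_F^2+\frac{Cm}n .$$
The last step uses $\|\nabla\chi\|\le1/c_0$ and $\mathbb E_k\|F\|_F^2\le Cnm$. Note also that $\|\mathcal R\|_F^2\le m\|\mathcal R\|^2$.

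In part (a), the choice of $\omega$ gives $L/n=(1-\vartheta)T$, so the leading term in Lemma 2 vanishes. Lemma 1 then yields $\mathrm{KL}(f\|\varphi_\Gamma)\le Cm^3/n$. By (F3), the total variation error is at most $1-a+C\sqrt{m^3/n}$.

In part (b), $T=0$ and the leading term is $UL/n$. Lemma 1 yields $\mathrm{KL}(f\|\varphi_\Gamma)\le Cm^2$. By (F3), the error is at most $1-\frac a2e^{-Cm^2}$. Enlarging $C$ proves both parts. ∎

### A.2. The proof of Theorem 2

After a linear change of variables, $\Gamma_0+B=I$ and $B\preceq\rho I$. We use a conjugate prior, as Narayanan (2023) did for lower bounds in private covariance estimation.

Fix a large integer $\ell$. Let $G_0$ and $G_1$ be independent standard Gaussian matrices of sizes $\ell n\times d$ and $n\times d$. Set
$$\Omega=\frac{G_0^TG_0}{\ell n},\qquad D=G_1\Omega^{-1/2},\qquad S_0=\frac{G_1^TG_1}n .$$
Then $S_0$ has the law of $S$ under $\Gamma_0$. By (F1), the event $\mathcal E=\{\|\Omega-I\|\le3/\sqrt\ell\}$ holds w.h.p., and so does
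$$\|S-S_0\|\le C_0/\sqrt\ell \tag{A.8}$$
for an absolute constant $C_0$. For large $\ell$, we have $\Omega^{-1}-B\in\mathcal N$ on $\mathcal E$. On this event, let $x^\circ\sim N(0,\Omega^{-1}-B)$ denote a clean observation. Constants below may depend on $\ell$ and on the polynomials chosen.

Put $N=(\ell+1)n$ and $R=(\ell+1)(\ell I+S)^{-1}$. By conjugacy, given $D$,
$$\Omega\ \overset{d}{=}\ \frac1N\sum_{i=1}^N\zeta_i\zeta_i^T,\qquad\zeta_i\ \text{i.i.d. }N(0,R). \tag{A.9}$$
Both $R$ and $RS=(\ell+1)I-\ell R$ are bounded deterministically.

Let $w$ be a word in two letters. On the set $\mathcal E\cap\{\|S_0\|\le9\}$, the normalized trace $d^{-1}\operatorname{tr}w(R,B)$ is a $C/n$-Lipschitz function of $(G_0,G_1)$. The Poincaré inequality, applied to a Lipschitz extension, shows that it concentrates around a bounded deterministic sequence. It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that all these normalized traces converge in probability to constants.

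Call a word *admissible* if it begins and ends with the first letter. Let $\mathcal B$ be the space of linear combinations of admissible words that are invariant under reversal.

**Lemma 3.** *For each $b\in\mathcal B$ there is $h\in\mathcal B$ such that $H=h(\Omega,B)$ satisfies, for all fixed $x\in\mathbb R^d$,*
$$\overline H:=\mathbb E[H\mid D]=\sum_wa_w\,w(R,B),$$
$$\operatorname{Var}(x^THx\mid D)=\frac1d\sum_{w,w'}a_{w,w'}\,\big(x^Tw(R,B)x\big)\big(x^Tw'(R,B)x\big). \tag{A.10}$$
*The sums run over a fixed finite set of admissible words. The coefficients are bounded functions of $S$ that converge in probability to constants. The limits of the $a_w$ are the coefficients of $b$.*

*Proof.* Let an admissible word $w$ contain the first letter $j$ times. Substitute (A.9) into $x^Tw(\Omega,B)x'$ and apply Wick's formula to the $2j$ Gaussian vectors.

A pairing leaves some number $\alpha$ of free summation indices. It joins the bilinear factors into one open chain and some number $\beta$ of closed cycles. The chain contributes $x^Tw'(R,B)x'$ for an admissible $w'$, and each cycle contributes the trace of a word. The coefficient of the chain is thus $N^{\alpha-j}d^\beta$ times a product of normalized traces.

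Form a graph whose vertices are the free indices, the cycles and the chain. Each of the $j$ pairs is an edge joining its index to its cycle or chain. Consecutive Gaussian vectors in the product share an index or a bilinear factor, so the graph is connected. Hence $\alpha+\beta+1\le j+1$, and every coefficient is bounded and convergent.

If $\beta\ge1$, then $w'$ contains the first letter fewer than $j$ times. If $\beta=0$, the coefficient is $O(1/n)$ unless $\alpha=j$. The only pairing with $\alpha=j$ matches the two vectors within each factor $\Omega$, and it gives $w'=w$ with coefficient one. The limiting map on words is therefore triangular with unit diagonal. Induction on $j$ gives $h$, and averaging $h$ with its reversal puts it in $\mathcal B$.

Now consider the covariance of two quadratic forms, with $j$ factors $\Omega$ in total. Only pairings that link the two forms remain. There are two open chains and the graph is again connected, so $\alpha+\beta+2\le j+1$. Hence $d\cdot N^{\alpha-j}d^\beta$ is bounded and convergent. This proves (A.10). ∎

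For real $t$, define the limits in probability
$$\mu_b(t)=\lim\frac1d\operatorname{tr}[b(R,B)(S+tB)],$$
$$v_b(t)=\lim\frac2d\Big\{\operatorname{tr}\big[(b(R,B)(S+tB))^2\big]-\frac1n\big(\operatorname{tr}[b(R,B)S]\big)^2\Big\}.$$
They exist because $RS=(\ell+1)I-\ell R$. Define $\mu_w$ for an admissible word in the same way. Let $\bar a_{w,w'}$ be the limit of $a_{w,w'}$, and put
$$q_b(t)=\sum_{w,w'}\bar a_{w,w'}\,\mu_w(t)\mu_{w'}(t).$$
Both $v_b$ and $q_b$ are polynomials of degree at most two. The next lemma makes the extrapolation of Section 2 rigorous.

**Lemma 4.** *Let $e_n=\mathbb E\operatorname{tr}[H(\Omega^{-1}-B)]$. Then $e_n/d\to\mu_b(-1)$, and*
$$\frac1d\,\mathbb E\big[(x^{\circ T}Hx^\circ-e_n)^2;\mathcal E\big]\to v_b(-1)+q_b(-1).$$

*Proof.* Since $\mathbb E[S\mid\Omega]=\Omega^{-1}$, we have $e_n=\mathbb E\operatorname{tr}[\overline H(S-B)]$. The first claim follows from Lemma 3.

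By admissibility, $P_t=H(\Omega^{-1}+tB)$ is a polynomial in $(\Omega,B)$. All moments of $\|\Omega\|$ are bounded by (F1). The gradient of $\operatorname{tr}P_t$ in $G_0$ has bounded mean squared norm, so the Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}P_t)=O(1)$. Consequently,
$$\begin{aligned}
\operatorname{Var}\big(\operatorname{tr}[\overline H(S+tB)]\big)&\le\operatorname{Var}\big(\operatorname{tr}[H(S+tB)]\big)\\
&=\tfrac2n\mathbb E\operatorname{tr}(P_0^2)+\operatorname{Var}(\operatorname{tr}P_t)=O(1).
\end{aligned}\tag{A.11}$$

Put $s_n(t)=\frac2d\mathbb E\operatorname{tr}(P_t^2)$. For $t\ge0$, take $x_t$ as in Section 2. Conditioning on $\Omega$ gives
$$d^{-1}\operatorname{Var}(x_t^THx_t)=s_n(t)+o(1).$$
Conditioning instead on $(D,x_t)$ gives
$$\operatorname{Var}(x_t^THx_t)=\operatorname{Var}(x_t^T\overline Hx_t)+\mathbb E\operatorname{Var}(x_t^THx_t\mid D,x_t).$$
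After division by $d$, the first term tends to $v_b(t)$, by (2.3), (A.11) and Lemma 3. By (2.3), $x_t^Tw(R,B)x_t/d\to\mu_w(t)$ in $L^2$ for every admissible $w$. So (A.10) shows that the second term, divided by $d$, tends to $q_b(t)$.

Thus $s_n(t)\to v_b(t)+q_b(t)$ for all $t\ge0$. Each $s_n$ is a polynomial of degree at most two, so the convergence also holds at $t=-1$. Finally, the expression in the lemma equals
$$d^{-1}\mathbb E\big[2\operatorname{tr}(P_{-1}^2)+(\operatorname{tr}P_{-1}-e_n)^2;\mathcal E\big]=s_n(-1)+o(1).\qquad∎$$

**The proof of Theorem 2.** Let $x$ be the output of any calibration with $m=1$. Its worst-case error over $\mathcal N$ bounds the total variation distance between $(\Omega,x)$ and $(\Omega,x^\circ)$, conditionally on $\mathcal E$. Since $x$ and $\Omega$ are independent given $D$, Lemma 3 and Chebyshev's inequality give
$$\mathbf 1\{\|x\|^2\le2d\}\;\frac{x^THx-x^Tb(R,B)x}{d}\to0\quad\text{in probability}. \tag{A.12}$$
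For the clean observation, $\|x^\circ\|^2\le2d$ w.h.p., and Lemma 4 gives
$$x^{\circ T}Hx^\circ/d\to\mu_b(-1)\quad\text{in probability}. \tag{A.13}$$

We also need an approximation property. On $\{\|S\|\le10\}$, the Weierstrass theorem approximates $S$ and $R^{-1}$ uniformly by polynomials in $R$. It then approximates any continuous function of $\widehat\Gamma=S-B$ by polynomials in $(R,B)$. Let $Q$ be a symmetric product of such matrices. Approximate $R^{-1}QR^{-1}$, multiply by $R$ on both sides and symmetrize. This approximates $Q$ in spectral norm, to any prescribed accuracy, by $b(R,B)$ with $b\in\mathcal B$ independent of $n$.

*Part (b).* By (F1), $\lambda_{\min}(S_0)$ is w.h.p. bounded away from zero. For large $\ell$, the hypothesis and (A.8) then show that w.h.p. $\widehat\Gamma$ has at least $\epsilon n$ eigenvalues below a negative constant. Hence
$$\operatorname{tr}[\Pi_+(-\widehat\Gamma)\,\widehat\Gamma]=-\|\Pi_+(-\widehat\Gamma)\|_F^2\le-cd.$$
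Approximate $\Pi_+(-\widehat\Gamma)+\epsilon'I$ to accuracy $\epsilon'$. For small $\epsilon'>0$, this gives $b\in\mathcal B$ with $b(R,B)\succeq0$ w.h.p. and $\mu_b(-1)<0$. Consider the event
$$\big\{\|x\|^2\le2d,\ \ x^THx\le d\,\mu_b(-1)/2\big\}.$$
Its probability tends to zero by (A.12). With $x^\circ$ in place of $x$, its probability tends to one by (A.13). This proves (b).

*Part (a).* Take $\ell$ large. By the hypothesis and (A.8), w.h.p. the spectra of $S$ and $\widehat\Gamma$ lie in a fixed compact subset of $(0,\infty)$, and $\vartheta\ge1+\epsilon/2$. On this event,
$$\frac2d\Big\{\operatorname{tr}[(Q_*\widehat\Gamma)^2]-\frac1n(\operatorname{tr}Q_*S)^2\Big\}=\frac{2n}d\,\vartheta(1-\vartheta)\le-\epsilon .$$
Approximating $Q_*$ gives $b\in\mathcal B$ with $v_b(-1)<0$. Fix this $b$ and its matrix $H$.

Suppose the error of the calibration tends to zero along a subsequence. Then $\|x\|^2\le2d$ w.h.p., and (A.13) holds with $x$ in place of $x^\circ$. Apply this and (A.12) to the symmetrization of each admissible word $w$. We obtain $x^Tw(R,B)x/d\to\mu_w(-1)$ in probability.

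Put $\Xi=(x^THx-e_n)/\sqrt d$. By (A.10),
$$\operatorname{Var}(\Xi\mid D,x)\to q_b(-1)\quad\text{in probability}. \tag{A.14}$$
For each fixed $\Lambda>0$, closeness in total variation and Lemma 4 give
$$\limsup\mathbb E\min(\Xi^2,\Lambda)\le v_b(-1)+q_b(-1). \tag{A.15}$$

It remains to bound the left side from below. Condition on $(D,x)$ with $\|x\|^2\le2d$, and write $\Xi=\bar\Xi+\xi$, where $\bar\Xi$ is the conditional mean. By (A.10) and (F4), $\mathbb E\xi^4\le C$. Let $\Lambda$ be large.

- If $|\bar\Xi|\le\Lambda^{1/8}$, then $\mathbb E\min(\Xi^2,\Lambda)\ge\mathbb E\Xi^2-\mathbb E\Xi^4/\Lambda\ge\mathbb E\xi^2-C\Lambda^{-1/2}$.
- If $|\bar\Xi|>\Lambda^{1/8}$, then $|\Xi|\ge\Lambda^{1/8}/2$ with probability at least $1/2$. So $\mathbb E\min(\Xi^2,\Lambda)\ge\Lambda^{1/4}/8\ge\mathbb E\xi^2$.

Removing the conditioning and using (A.14) gives
$$\liminf\mathbb E\min(\Xi^2,\Lambda)\ge q_b(-1)-C\Lambda^{-1/2}.$$
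Since $v_b(-1)<0$, this contradicts (A.15) for large $\Lambda$. ∎

### A.3. The proof of Theorem 3

Let $\nu_\gamma$ be the Marchenko–Pastur law with ratio $\gamma\in(0,1)$. Its left edge is $(1-\sqrt\gamma)^2$, which exceeds $\rho$ exactly when $\gamma<\gamma_2(\rho)$. In that range, define
$$\Theta(\gamma,\rho)=\gamma\int\frac{s^2}{(s-\rho)^2}\,\nu_\gamma(ds).$$

**Lemma 5.** *We have $0<\gamma_1(\rho)<\gamma_2(\rho)$. Moreover, $\Theta(\gamma,\rho)-1$ has the sign of $\gamma-\gamma_1(\rho)$.*

*Proof.* The Stieltjes transform $g=\int(s-\rho)^{-1}\nu_\gamma(ds)$ satisfies $\gamma\rho g^2+(\rho+\gamma-1)g+1=0$ (Bai and Silverstein, 2010, Chapter 3). Define $u$ by
$$\frac1u=1+\rho g=\int\frac{s}{s-\rho}\,\nu_\gamma(ds).$$
The equation becomes $\rho=(1-u)(1-\gamma/u)$. As $\rho$ increases from $0$ to $(1-\sqrt\gamma)^2$, the value $u$ decreases from $1$ to $\sqrt\gamma$.

Differentiating $1/u$ in $\rho$ gives $\int s(s-\rho)^{-2}\nu_\gamma(ds)=1/(u^2-\gamma)$. Hence
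$$1-\Theta=1-\frac\gamma u-\frac{\gamma\rho}{u^2-\gamma}=\frac{(u-\gamma)(u^2+\gamma u-2\gamma)}{u(u^2-\gamma)} .$$
The factor $u^2+\gamma u-2\gamma$ has exactly one root $u_1$ in $(\sqrt\gamma,1)$, and the other factors are positive. So $\Theta-1$ has the sign of $\rho-\rho_1$, where
$$\gamma=\frac{u_1^2}{2-u_1},\qquad\rho_1=\frac{2(1-u_1)^2}{2-u_1}<(1-\sqrt\gamma)^2 .$$
As $u_1$ runs through $(0,1)$, $\gamma$ increases from $0$ to $1$ and $\rho_1$ decreases from $1$ to $0$. Finally,
$$1-u_1=\tfrac14\Big(\rho_1+\sqrt{\rho_1(\rho_1+8)}\Big),\qquad\gamma=1+2\rho_1-3(1-u_1)=\gamma_1(\rho_1).$$
Both claims follow. ∎

**The proof of Theorem 3.** *Upper bounds.* Let $\gamma<\gamma_2(\rho)$ and $\Gamma\in\mathcal P(\rho)$. Change variables so that $\Gamma+B=I$ and $B\preceq\rho I$. The eigenvalues $s_1\le\dots\le s_d$ of $S$ then have a law that does not depend on $\Gamma$.

By (F1), there is $\epsilon>0$ such that w.h.p. $\rho/s_1\le1-\epsilon$. On this event, $\widehat\Gamma\succeq\epsilon S$. The matrix $K$ is similar to $(I-S^{-1/2}BS^{-1/2})^{-1}$, and $S^{-1/2}BS^{-1/2}\preceq\rho S^{-1}$. Monotonicity of eigenvalues gives
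$$\vartheta\le\frac1n\sum_{j=1}^d\Big(\frac{s_j}{s_j-\rho}\Big)^2 .$$
The right side tends in probability to $\Theta(\gamma,\rho)$, or to zero if $\gamma=0$. After decreasing $\epsilon$ if necessary, Lemma 5 and Theorem 1(a) prove (a). Theorem 1(b) proves the upper bound in (b).

*Lower bounds.* Put $\gamma'=\gamma$ in case (b). In case (c), choose $\gamma'$ with $\gamma_2(\rho)<\gamma'<\min(\gamma,1)$. Choose $\rho'<\rho$ so close to $\rho$ that $\gamma_1(\rho')<\gamma'<\gamma_2(\rho')$ in case (b), and $\gamma'>\gamma_2(\rho')$ in case (c). After a linear change of the covariates, $\Sigma_A=\rho'I$.

Let $d'=\min(p,\lfloor\gamma'n\rfloor)$. Consider the submodel
$$\beta^*=0,\qquad\sigma=1,\qquad\Sigma_x=\mathrm{Diag}\big(\Gamma',(1-\rho')I\big),$$
where $\Gamma'$ ranges over the neighbourhood $\mathcal N$ of $(1-\rho')I_{d'}$. For small $r$, this submodel lies in $\mathcal P(\rho)$. The response and the last $p-d'$ observed covariates have a known law and are independent of the first $d'$. Any calibration therefore induces one for the first $d'$ covariates, with no larger error.

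Apply Theorem 2 to this $d'$-dimensional problem, in which $\widehat\Gamma=S-\rho'I$. In case (b), w.h.p. $\widehat\Gamma\succeq\epsilon S$ for small $\epsilon$, and $\vartheta\to\Theta(\gamma',\rho')>1$ in probability. Theorem 2(a) gives $\liminf\delta_{n,1}>0$.

In case (c), the law $\nu_{\gamma'}$ has positive mass below $\rho'$. For small $\epsilon$, the matrix $(1+\epsilon)S-\rho'I$ then has at least $\epsilon n$ negative eigenvalues w.h.p. Theorem 2(b) gives $\delta_{n,1}\to1$. Monotonicity in $m$ completes the proof. ∎
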